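# SHARP WORST-CASE BOUNDS ON THE SIZE OF THE INDUCED CONSTRAINTS OF STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the support of the random right-hand side has a greatest element, Van Slyke and Wets express the induced constraints of a stochastic linear program by one copy of the recourse constraints. This paper shows how far that reduction can be extended if arbitrary auxiliary variables are allowed. For every compact support, the worst-case ratio between the size of a smallest linear formulation and the size of the recourse problem is exactly the number of extreme points of the downward convex hull of the support. For a support in $\mathbb R^r$, $r\ge2$, with a smooth, positively curved piece of upper boundary, accuracy $\varepsilon$ can require $\varepsilon^{-(r-1)/2+\delta}$ constraints, for any fixed $\delta>0$, although the recourse problem has size $O(\log^2(1/\varepsilon))$. The exponent $(r-1)/2$ is best possible, and the bound holds even if arbitrary convex constraints of bounded dimension are allowed. The last section gives bounds with the best exponent for supports whose hull is a simple polytope, and for the expected recourse cost under finite integer distributions.

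**1. Introduction.** A first-stage decision in a stochastic program must leave a feasible recourse for every outcome of the random elements. Wets [20] showed that, when only the right-hand side is random, these *induced constraints* define a polyhedron. Van Slyke and Wets [19, § 5] made this usable by assuming that the support has a greatest element $\alpha$, as it does for bounded independent components. It is then enough to write the recourse constraints once, for the outcome $\alpha$. They note that the assumption is restrictive.

Without it, the familiar remedy is to write the recourse constraints once for each extreme outcome (see, e.g., [1]), after replacing a curved support by a polytope. One might expect auxiliary variables to do much better. A cube has few facets in spite of its many vertices. An ellipsoid of fixed dimension is approximated within $\varepsilon$ by the projection of a polyhedron with $O(\log(1/\varepsilon))$ inequalities [2]. We show that in the worst case neither economy carries over to the induced constraints.

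The earlier negative results closest to ours concern running time. Two-stage problems with uncertain right-hand sides are NP-hard [14]. So is concave quadratic minimization with a single nonlinear direction [15], which suggests that a few dependent random variables can already cause trouble. Buchheim [8] proves #P-hardness of two-stage stochastic programs with one random variable. These results do not determine how large a formulation must be. Our bounds need no complexity assumption and match enumeration, either exactly or in the exponent. A related optimality theorem, for the number of variables in Balas' formulation of a union of polytopes, appears in [9].

We use the method of Yannakakis [21], with the quadratic slack matrices of [11] and their shifted versions from [4]. The bound of Kaibel and Weltge [12] for the correlation polytope is the number of vertices raised to the power $\log_2(3/2)$, which is too small for our purpose. The matrices of Kwan, Sauermann and Zhao [13] reach the exponent $1-o(1)$, but the bound on their rank is not polylogarithmic in their order. We work instead with lopsided disjointness, studied by Pătraşcu [16] in communication complexity and by Sinha [18] for nonnegative rank, and we follow the entropy method of [5], [6]. Lower bounds for formulations with semidefinite blocks of fixed size go back to [10].

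In § 2 we find the exact worst-case ratio for linear formulations. Section 3 develops a general lower bound criterion. It is applied to curved supports in § 4, and to polyhedral supports and recourse costs in § 5. We first state the problem precisely.

A *recourse system of size $n$* is a system of $n$ inequalities

$$Tx+Wy\ge\begin{pmatrix}\xi\\ \xi^0\end{pmatrix},\tag{1}$$

where $T,W,\xi^0$ are fixed real data and $\xi$ is random with compact support $\Xi\subset\mathbb R^r$. Sign restrictions on $y$ are counted among the rows, and an equation counts as two rows. (Removing dependent columns of $W$ and splitting $y$ gives the form used in [19], with size at most $3n$.) The induced constraints define the set

$$K(\Xi)=\{x\mid \text{for every }\xi\in\Xi\text{ some }y\text{ satisfies (1)}\}.$$

Let $e$ be the vector of ones. For $\varepsilon\ge0$, a set $P$ is an *$\varepsilon$-approximation* of $K(\Xi)$ if

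$$K(\Xi+\varepsilon e)\subset P\subset K(\Xi).$$

Thus $P$ admits only feasible decisions, and it admits all those which can absorb an increase of $\varepsilon$ in each random requirement.

A *$d$-formulation of size $N$* is a representation

$$P=\{x\mid \text{for some }w,\ \ L_0(x,w)=0,\ \ L_i(x,w)\in C_i,\ i=1,\dots,N\},\tag{2}$$

where the $L_i$ are affine maps and $C_1,\dots,C_N$ are arbitrary convex subsets of $\mathbb R^d$. It is *linear* if the $C_i$ are half-lines. The case $d=3$ includes exponential and power cones, and also second-order cones after the usual splitting into three-dimensional ones. We write $\operatorname{xc}(P)$ for the least size of a linear formulation. Finally, put

$$D=\operatorname{conv}\Xi-\mathbb R^r_+,\qquad h(p)=\max_{\xi\in\Xi}p\xi,$$

and let $v\le\infty$ be the number of extreme points of $D$. The assumption of Van Slyke and Wets is precisely that $v=1$.

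Our results are the following, where $d$ and $\delta>0$ are arbitrary but fixed.

(i) For every compact $\Xi$, the supremum of $\operatorname{xc}(K(\Xi))/n$ over all recourse systems is $v$ (Proposition 3).

(ii) Suppose that $r\ge2$ and that, near some positive vector, $h$ is $C^\infty$ with Hessian of rank $r-1$. Then for each small $\varepsilon$ there is a system of size $O(\log^2(1/\varepsilon))$ for which every $d$-formulation of an $\varepsilon$-approximation has size at least $\varepsilon^{-(r-1)/2+\delta}$ (Proposition 7). Size $O(n\varepsilon^{-(r-1)/2})$ always suffices.

(iii) If $\operatorname{conv}\Xi$ is a simple polytope with $m$ facets, then for some system of size $O(r+m^2)$ every $d$-formulation of $K(\Xi)$ has size $\Omega(v^{1-\delta})$ (Proposition 9).

(iv) For every distribution on $S$ vectors with $L$-bit nonnegative integer components, there is an always feasible recourse problem of size $O(r^2L^2)$ for which every $d$-formulation of the epigraph of the expected cost has size $\Omega(S^{1-\delta})$ (Proposition 10).

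Logarithms and entropies are taken to base 2.

**2. Linear formulations.**

**2.1. Enumeration.** We begin with the standard upper bounds.

PROPOSITION 1. *If $v$ is finite, then $\operatorname{xc}(K(\Xi))\le vn$. For any fixed compact $\Xi$ and small $\varepsilon>0$, some $\varepsilon$-approximation has a linear formulation of size $O(n\varepsilon^{-(r-1)/2})$.*

*Proof.* For fixed $x$, the set of $\xi$ for which (1) is solvable is convex and is closed under decreasing components. Hence $K(\Xi)$ depends only on $D$, and it shrinks as $D$ grows. The set $D$ is closed and contains no line, so it is the convex hull of its extreme points plus its recession cone $-\mathbb R^r_+$ [17, Theorem 18.5]. One copy of (1) for each extreme point therefore describes $K(\Xi)$.

By the theorem of Bronshtein and Ivanov [7], some polytope with $O(\varepsilon^{-(r-1)/2})$ vertices lies within Hausdorff distance $\varepsilon/2$ of $\operatorname{conv}\Xi$. Translate it by $\varepsilon e/2$. Its downward hull then lies between $D$ and $D+\varepsilon e$, and the first assertion applies. ∎

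**2.2. Slack matrices.** The next statement is the factorization principle of [21], in a form suited to (2).

PROPOSITION 2. *Let $P$ have a $d$-formulation of size $N$. Take finitely many points $x_a\in P$ and finitely many affine functions $\ell_b$ which are nonnegative on $P$. Then the matrix $(\ell_b(x_a))$ is a sum of $N+1$ nonnegative matrices of rank at most $d+1$. If the formulation is linear, the summands can be taken of rank at most one.*

*Proof.* Choose $w_a$ so that $(x_a,w_a)$ satisfies (2). Replace each $C_i$ by the convex hull $C_i'$ of the points $L_i(x_a,w_a)$. This gives a nonempty polyhedron whose projection lies in $P$. By Farkas' lemma, whenever $L_0(x,w)=0$ we have

$$\ell_b(x)=c_b+\sum_{i=1}^N F_{ib}(L_i(x,w)),$$

where $c_b\ge0$ and $F_{ib}$ is affine and nonnegative on $C_i'$. Evaluating at $(x_a,w_a)$ gives the decomposition. In the linear case, apply Farkas' lemma to the original system. Each term of the sum is then a nonnegative multiple of one slack. ∎

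**2.3. The exact ratio.** The first bound of Proposition 1 cannot be improved for any distribution, even by a constant factor.

PROPOSITION 3. *For every compact support $\Xi$, the supremum of $\operatorname{xc}(K(\Xi))/n$ over all recourse systems equals $v$.*

*Proof.* By Proposition 1, it suffices to show that the supremum is at least any given positive integer $k\le v$. The exposed points of $D$ are dense among its extreme points [17, Theorem 18.6], and all extreme points of $D$ belong to $\Xi$. Thus there are distinct $\alpha^1,\dots,\alpha^k\in\Xi$ and vectors $p^j$ such that $\alpha^j$ is the unique maximizer of $p^j$ on $D$. Necessarily $p^j\ge0$.

The function $\sigma_j(\xi)=h(p^j)-p^j\xi$ is nonnegative on $\Xi$ and vanishes there only at $\alpha^j$. By compactness there is $\gamma>0$ such that, for each $\xi\in\Xi$, at most one $j$ has $\sigma_j(\xi)<\gamma$.

Let $Y$ be a polygon and put $N=\operatorname{xc}(Y)$. We can make $N$ arbitrarily large, since a polyhedron with $N$ inequalities has at most $2^N$ nonempty faces. By Yannakakis' theorem [21], $N$ is the least number of nonnegative rank-one matrices whose sum is the edge–vertex slack matrix of $Y$. By homogenization, the pyramid

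$$F=\{(\tau w,\tau)\mid w\in Y,\ 0\le\tau\le1\}$$

is the image, under an affine map $E$, of a polyhedron $\{y\mid Gy\le g\}$ with $N+2$ inequalities.

Let $\Lambda=\operatorname{diam}(F)/\gamma$. Consider the system, with decisions $x^1,\dots,x^k\in\mathbb R^3$ and recourse variables $(\zeta,y)$,

$$\zeta\ge\xi,\qquad Gy\le g,\qquad \|x^j-E(y)\|_\infty\le\Lambda\sigma_j(\zeta),\quad j=1,\dots,k.$$

Its size is $N+r+6k+2$. The outcome $\alpha^j$ forces $\sigma_j(\zeta)\le0$, and hence $x^j\in F$. Conversely, suppose all $x^j\in F$ and let $\xi\in\Xi$. Take $\zeta=\xi$ and $E(y)=x^j$, where $j$ minimizes $\sigma_j(\xi)$. This is a feasible recourse. Thus $K(\Xi)=F^k$.

Now use the points of $F^k$ which have one block equal to $(w,1)$, with $w$ a vertex of $Y$, and all other blocks zero. Evaluate on them the homogenized edge inequalities of $Y$ in each block. The resulting matrix is block diagonal, with $k$ copies of the slack matrix of $Y$. A nonnegative rank-one summand can meet only one block, so Proposition 2 gives $\operatorname{xc}(F^k)\ge kN-1$. Letting $N\to\infty$ proves the claim. ∎

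The recourse systems in this proof are larger than the number of scenarios they force us to list. This leaves open the case of most interest, where the recourse problem is small and the scenarios are very numerous. The remaining sections treat that case.

**3. A lower bound criterion.**

**3.1. Words and lists.** Let $q=2^t$, where $t$ is a positive integer, let $[q]=\{1,\dots,q\}$, and let $k\ge1$. A *word* is an element $b\in[q]^k$. A *list* is a sequence $a=(a_1,\dots,a_k)$ of subsets of $[q]$. Put

$$\nu(a,b)=|\{i\mid b_i\notin a_i\}|.$$

Call $q$ *admissible for $(d,\delta)$* if $128\,t\,8^{d+1}\le q^\delta$. All sufficiently large powers of 2 are admissible.

PROPOSITION 4. *Let $q$ be admissible for $(d,\delta)$, let $B$ be a nonempty set of words, and let $P$ have a $d$-formulation of size $N$. Suppose there are a point $x_a\in P$ for each list $a$, and an affine function $\ell_b\ge0$ on $P$ for each $b\in B$, such that*

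$$\ell_b(x_a)=\omega_b+\lambda(1-\nu(a,b))^2,\qquad \lambda>0,\quad 0\le\omega_b\le\frac{\lambda}{64q}.$$

*Then*

$$N+1\ge(192q)^{-(d+1)}\,|B|\,q^{-\delta k}.\tag{3}$$

*Proof.* Put $\eta=1/(64q)$ and $M(a,b)=\ell_b(x_a)/(\omega_b+\lambda)$. Then $M=1$ where $\nu=0$, $M\le\eta$ where $\nu=1$, and $M\le k^2$ everywhere. There are $\Gamma=|B|2^{(q-1)k}$ pairs with $\nu=0$, and $k\Gamma$ pairs with $\nu=1$.

*Step 1. Reduction to rank one.* Decompose $M$ by Proposition 2. In each summand, scale the nonzero columns, which are indexed by $b$, to have $l_1$-norm one. They lie in a space of dimension at most $d+1$. By the usual volume bound, at most $(3\cdot8^k/\eta)^{d+1}$ of them form a net of radius $\eta8^{-k}$ for the others. Replace each column by a nearest member of the net, and undo the scaling.

Adding the modified summands gives a matrix

$$M'(a,b)=\sum_{j=1}^R f_j(a)g_j(b),\qquad f_j,g_j\ge0,\qquad R\le(N+1)(192q\,8^k)^{d+1},\tag{4}$$

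which satisfies

$$\sum_{a,b}|M'(a,b)-M(a,b)|\le\eta8^{-k}k^2\,2^{qk}|B|\le\eta\Gamma.\tag{5}$$

Set $g_j=0$ outside $B$. Let $Z_0$ and $Z_1$ be the sums of $M'$ over the pairs with $\nu=0$ and $\nu=1$, respectively. By (5),

$$|Z_0-\Gamma|\le\eta\Gamma,\qquad \frac{Z_1}{Z_0}\le\frac{(k+1)\eta}{1-\eta}\le4k\eta.\tag{6}$$

*Step 2. A random pair.* Draw $(a,b,J)$ by giving each triple $(a,b,j)$ with $\nu(a,b)=0$ the probability $f_j(a)g_j(b)/Z_0$. By (5) and (6), the law of $(a,b)$ is at total variation distance $\tau\le\eta$ from the uniform law on $\Gamma$ points. It is therefore a mixture which gives weight $1-\tau$ to a law whose probabilities are all at most $1/((1-\tau)\Gamma)$. Since entropy is concave and $\log\Gamma\le2kq$,

$$H(a,b)\ge(1-\eta)\log\Gamma-1\ge\log|B|+k(q-3).\tag{7}$$

*Step 3. One position.* Fix $i$, and condition on a value of

$$U_i=(J,a_1,\dots,a_{i-1},b_{i+1},\dots,b_k)$$

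which has positive probability. Let $F(A)$ be the sum of $f_J$ over the lists with the prescribed beginning, with $a_i=A$, and with $a_l\ni b_l$ for $l>i$. Let $G(s)$ be the sum of $g_J$ over the words with the prescribed end, with $b_i=s$, and with $b_l\in a_l$ for $l<i$. The conditional law of $(a_i,b_i)$ is proportional to $F(A)G(s)$ on the pairs with $s\in A$. Put

$$\rho_i=\sum_{s\notin A}F(A)G(s)\Big/\sum_{s\in A}F(A)G(s).$$

The denominator is $Z_0$ times the probability of the value of $U_i$. The numerator is the sum of $f_Jg_J$ over the pairs which agree with $U_i$ and whose only violation is at position $i$. Consequently

$$\sum_i\mathbb E\rho_i\le Z_1/Z_0\le4k\eta.\tag{8}$$

We claim that, under the conditional law,

$$H(b_i)+\frac1tH(a_i)\le\frac qt+2+\log t+16t\rho_i.\tag{9}$$

If $\rho_i>1/16$, this follows from $H(b_i)\le t$ and $H(a_i)\le q$. Otherwise, normalize $F$ and $G$ to probability laws. Let $Y$ be the set of $s$ for which the event $s\notin A$ has $F$-probability at most $1/16$. Then $G([q]\setminus Y)\le16\rho_i/(1+\rho_i)$.

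The conditional law is at most $1+\rho_i$ times the product law. Hence $b_i\notin Y$ has probability at most $16\rho_i$. Likewise, for $s\in Y$ the event $s\notin a_i$ has probability at most $17/256$, so its indicator has entropy less than $1/2$. It follows that

$$H(a_i)\le q-|Y|/2,\qquad H(b_i)\le1+\log\max(1,|Y|)+16t\rho_i.$$

Since $\log y-y/(2t)\le\log(2t)$ for $y>0$, we obtain (9).

*Step 4. Summation.* The chain rule, applied in the two orders, gives

$$H(a,b\mid J)\le kq+\sum_iH(b_i\mid U_i),\qquad H(a,b\mid J)\le kt+\sum_iH(a_i\mid U_i).$$

Combine these with weights $1-1/t$ and $1/t$. By (8) and (9),

$$H(a,b\mid J)\le k(q+3+\log t)+64tk\eta\le k(q+4+\log t).$$

Together with (7), this yields

$$\log R\ge H(a,b)-H(a,b\mid J)\ge\log|B|-k\log(128t).$$

Now (4) and admissibility give (3). ∎

**3.2. From polytopes to recourse systems.** The *size* of a polytope will mean the number of variables and constraints in its given description. A *coding polytope* is a nonempty polytope $\Pi_0$ whose coordinates include variables $u_{ij}$, $i\in[k]$, $j\in[q]$, satisfying $u_{ij}\ge0$ and $\sum_ju_{ij}=1$. A point *spells* the word $b$ if $u_{ib_i}=1$ for all $i$. Its distance from spelling a word is measured by

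$$\varphi=\sum_i\varphi_i,\qquad \varphi_i=1-\max_ju_{ij}.$$

Enlarge $\Pi_0$ to a polytope $\Pi$ by adding, for $i<l$ and $j,j'\in[q]$, a variable subject to

$$\max(0,u_{ij}+u_{lj'}-1)\le w_{ijlj'}\le1.$$

For each list $a$ define the affine function

$$g_a=1-\sum_i\sum_{j\notin a_i}u_{ij}+2\sum_{i<l}\ \sum_{j\notin a_i,\ j'\notin a_l}w_{ijlj'}.$$

PROPOSITION 5. *On $\Pi$ we have $g_a\ge-2k\varphi$. Every point of $\Pi_0$ which spells $b$ extends to a point of $\Pi$ at which $g_a=(1-\nu(a,b))^2$ for all $a$.*

*Proof.* For the second assertion take $w_{ijlj'}=u_{ij}u_{lj'}$, which gives $g_a=1-\nu+\nu(\nu-1)$.

For the first, let $b_i$ maximize $u_{ij}$ over $j$, and put $\nu=\nu(a,b)$. The sum of the $u$'s in $g_a$ is at most $\nu+\varphi$. Each pair $i<l$ of violated positions contributes a term $w_{ib_ilb_l}\ge1-\varphi_i-\varphi_l$, so the sum of the $w$'s is at least $\binom\nu2-(k-1)\varphi$. Thus $g_a\ge(1-\nu)^2-(2k-1)\varphi$. ∎

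Write $\Pi=\{z\mid Gz\le g\}$. Let $p(z)$ be a row $r$-vector which is affine in $z$ and nonnegative on $\Pi$. As first-stage decision we take the coefficient vector of an affine function $x(z)$. The recourse variables $\zeta,y_0,y$ are subject to

$$\zeta\ge\xi,\qquad y_0\ge0,\qquad y\ge0,\qquad x(z)-p(z)\zeta\equiv y_0+y(g-Gz).\tag{10}$$

The identity in $z$ stands for one linear equation per coefficient, so (10) is a recourse system of size $O(r+\operatorname{size}\Pi)$. By Farkas' lemma and $p\ge0$, it is solvable exactly when $x(z)\ge p(z)\xi$ on $\Pi$. Therefore

$$K(\Xi+\varepsilon e)=\{x\mid x(z)\ge h(p(z))+\varepsilon p(z)e\ \text{ for all }z\in\Pi\}.\tag{11}$$

COROLLARY 1. *Let $q$ be admissible for $(d,\delta)$. Let $p\ge0$ and $f$ be affine on a coding polytope $\Pi_0$, let $B$ be a nonempty set of words, and let $\gamma>0$, $\varepsilon\ge0$. Suppose that*

(a) *$f-h(p)-\varepsilon pe\ge\gamma\varphi$ on $\Pi_0$;*

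(b) *each $b\in B$ is spelled by a point of $\Pi_0$ at which $f-h(p)\le\gamma/(128kq)$.*

*Then* (10) *has size $O(r+\operatorname{size}\Pi_0+k^2q^2)$, and every $d$-formulation of an $\varepsilon$-approximation of its set $K(\Xi)$ satisfies* (3).

*Proof.* Put $\lambda=\gamma/(2k)$ and $x_a=f+\lambda g_a$. By (a), Proposition 5 and (11), we have $x_a\in K(\Xi+\varepsilon e)$. Extend the point in (b) to $z_b\in\Pi$ as in Proposition 5, and put $\ell_b(x)=x(z_b)-h(p(z_b))$. This function is nonnegative on $K(\Xi)$. Proposition 4 now applies with $\omega_b=f(z_b)-h(p(z_b))$. ∎

**4. Curved supports.** Let $r\ge2$. We call $\Xi$ *curved* if there is a vector $p^0$ with positive components such that $h$ is $C^\infty$ near $p^0$ and $\nabla^2h(p^0)$ has rank $r-1$. Every ellipsoid with nonempty interior is curved. The condition concerns only an arbitrarily small piece of the boundary of $\operatorname{conv}\Xi$.

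To apply Corollary 1, we need an affine function which lies above $h(p)$ on a small polytope and nearly touches it at very many separated points. We construct one by computing the Taylor polynomial of $h$ one digit at a time. Recursive descriptions of points on the moment curve appear in [3]. Here we need several variables and a quantitative gap.

**4.1. A polytope of digit expansions.** Put $\kappa=r-1$. Fix an integer $m\ge2$, let $t$ be a multiple of $\kappa$, and put $\beta=3\cdot2^{t/\kappa}$. Enumerate the $q$ points of $\{0,3,\dots,\beta-3\}^\kappa$ as $c_1,\dots,c_q$. The maps

$$\psi_j(s)=(c_j+s)/\beta$$

send the cube $[0,1]^\kappa$ into itself. Let $\mathcal P$ be the space of polynomials in $s\in\mathbb R^\kappa$ of degree at most $m$. For $R\in\mathcal P$, let $\|R\|$ be the sum of the absolute values of its coefficients.

The variables of $\Pi_0$ are linear functionals $y_{ij}$ on $\mathcal P$, for $i\in[k]$ and $j\in[q]$, each represented by its values on the monomials. Write

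$$u_{ij}=y_{ij}(1),\qquad y_i(F)=\sum_jy_{ij}(F\circ\psi_j),\qquad y_{k+1}(F)=F(0).$$

The constraints are

$$0\le y_{ij}(\mu)\le u_{ij}\ \text{ for each monomial }\mu\in\mathcal P,\qquad \sum_jy_{ij}=y_{i+1}.\tag{12}$$

Backward induction gives $y_i(1)=\sum_ju_{ij}=1$. Let $s_i$ be the vector of values of $y_i$ on the coordinate functions. Then

$$s_{k+1}=0,\qquad s_i=\Big(\sum_ju_{ij}c_j+s_{i+1}\Big)\Big/\beta\in[0,1]^\kappa,$$

and $y_i(F)=F(s_i)$ whenever $F$ is affine.

Each word $b$ is spelled by a solution of (12) at which $y_1$ is evaluation at $s_1$. To obtain it, work backward, taking $y_{ib_i}$ to be evaluation at $s_{i+1}$ and the other $y_{ij}$ to be zero. Thus $\Pi_0$ is a coding polytope. Its size is $O(k)$ for fixed $\kappa,m,q$.

PROPOSITION 6. *Let $F(s)=|s|^2+R(s)$, where $R\in\mathcal P$ and $\|R\|\le1/(2^{m+1}(m+1)\beta^2)$. Then on $\Pi_0$,*

$$y_1(F)-F(s_1)\ge\beta^{-2k}\varphi.$$

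*Proof.* Fix a point of $\Pi_0$, and let $b_i$ maximize $u_{ij}$ over $j$. For $G\in\mathcal P$ put

$$\Delta_i(G)=[y_i(G)-G(s_i)]-[y_{i+1}(G\circ\psi_{b_i})-G(\psi_{b_i}(s_{i+1}))].$$

This is linear in $G$ and vanishes when $G$ is affine. With $F_1=F$ and $F_{i+1}=F_i\circ\psi_{b_i}$, we have

$$y_1(F)-F(s_1)=\sum_{i=1}^k\Delta_i(F_i).\tag{13}$$

First consider $G=|s|^2$. By (12), the values of $y_{ij}$ on the coordinate functions form a vector $u_{ij}\sigma_j$ with $\sigma_j\in[0,1]^\kappa$, and $s_{i+1}=\sum_ju_{ij}\sigma_j$. Expanding the squares gives

$$\beta^2\Delta_i(|s|^2)=\sum_{j<l}u_{ij}u_{il}\,(c_j-c_l)\cdot(c_j-c_l+2\sigma_j-2\sigma_l).$$

Each nonzero component of $c_j-c_l$ has absolute value at least 3, and so contributes at least $3(3-2)$ to the scalar product. Hence

$$\beta^2\Delta_i(|s|^2)\ge3\sum_{j<l}u_{ij}u_{il}=\frac32\Big(1-\sum_ju_{ij}^2\Big)\ge\frac32\varphi_i.\tag{14}$$

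Next let $\mu\in\mathcal P$ be a monomial. The coefficients of $\mu\circ\psi_l$ are nonnegative and sum to at most one, so $0\le y_{ij}(\mu\circ\psi_l)\le u_{ij}$. Therefore

$$|y_i(\mu)-y_{i+1}(\mu\circ\psi_{b_i})|=\Big|\sum_{j\ne b_i}y_{ij}(\mu\circ\psi_j-\mu\circ\psi_{b_i})\Big|\le\varphi_i.$$

For the coordinate functions this says that $\|s_i-\psi_{b_i}(s_{i+1})\|_\infty\le\varphi_i$. On the cube, $\mu$ has Lipschitz constant at most $m$ in this norm. Thus

$$|\Delta_i(\mu)|\le(m+1)\varphi_i.\tag{15}$$

Finally, $F_i(s)=F(\bar s+\beta^{1-i}s)$ for some $\bar s\in[0,1]^\kappa$. Apart from an affine function, it therefore equals $\beta^{2-2i}(|s|^2+R_i)$ with $\|R_i\|\le2^m\|R\|$. By (14) and (15),

$$\Delta_i(F_i)\ge\beta^{2-2i}\Big(\frac{3}{2\beta^2}-\frac1{2\beta^2}\Big)\varphi_i=\beta^{-2i}\varphi_i.$$

Substitution in (13) gives the result. ∎

**4.2. The lower bound.** We can now show that the exponent in Proposition 1 is the right one.

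PROPOSITION 7. *Let $\Xi\subset\mathbb R^r$, $r\ge2$, be compact and curved, and fix $d\ge1$ and $\delta>0$. For every sufficiently small $\varepsilon>0$ there is a recourse system of size $O(\log^2(1/\varepsilon))$ such that every $d$-formulation of every $\varepsilon$-approximation of $K(\Xi)$ has size at least*

$$\varepsilon^{-(r-1)/2+\delta}.$$

*The implied constant and the threshold for $\varepsilon$ depend only on $\Xi,d,\delta$.*

*Proof.* We may assume $\delta<\kappa/2$. Choose $\delta'>0$ small and $m$ large. Then choose a large multiple $t$ of $\kappa$, so that $q=2^t$ is admissible for $(d,\delta')$ and

$$(1-\delta')\,\frac{m-1}{m+1}\,\frac{\log q}{2\log\beta}>\frac\kappa2-\delta.\tag{16}$$

This is possible because $\log q/\log\beta=t/(t/\kappa+\log3)$ tends to $\kappa$.

The Hessian at $p^0$ is positive semidefinite of rank $\kappa$, so some $\kappa\times r$ matrix $V$ satisfies $V\nabla^2h(p^0)V^{\mathsf T}=2I$. Put $\rho=\varepsilon^{1/(m+1)}$. Let $\Phi\in\mathcal P$ be the Taylor polynomial of degree $m$, at $s=0$, of $h(p^0+\rho sV)$. Apart from an affine function,

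$$\Phi=\rho^2(|s|^2+R),\qquad \|R\|=O(\rho).$$

There is a constant $C$ such that, for small $\varepsilon$ and all $s\in[0,1]^\kappa$,

$$p^0+\rho sV\ge0,\qquad (p^0+\rho sV)e\le C,\qquad |h(p^0+\rho sV)-\Phi(s)|\le C\varepsilon.$$

On the polytope (12) take

$$p=p^0+\rho s_1V,\qquad f=y_1(\Phi)+2C\varepsilon,\qquad \gamma=\rho^2\beta^{-2k}.$$

For small $\varepsilon$, Proposition 6 gives

$$f-h(p)-\varepsilon pe\ge y_1(\Phi)-\Phi(s_1)\ge\gamma\varphi.$$

Moreover, every word is spelled by a point at which $y_1(\Phi)=\Phi(s_1)$, and there $f-h(p)\le3C\varepsilon$. Corollary 1 therefore applies with $B=[q]^k$, provided that

$$384\,Cq\,k\beta^{2k}\le\varepsilon^{-(m-1)/(m+1)}.$$

Take the largest such $k$. As $\varepsilon\to0$,

$$k=\Big(\frac{m-1}{m+1}+o(1)\Big)\frac{\log(1/\varepsilon)}{2\log\beta}.$$

The recourse system has size $O(k^2)$. By (3), $N+1$ is at least a constant multiple of $q^{(1-\delta')k}$. The strict inequality (16) now gives the assertion for small $\varepsilon$. ∎

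The recourse system must be allowed to depend on $\varepsilon$, since for any fixed system $K(\Xi)$ is a polyhedron.

As an example, take two random requirements. If they are uniform on a square with sides parallel to the axes, one copy of the recourse constraints is always exact. If they are uniform on a disc, a problem with $O(\log^2(1/\varepsilon))$ rows can require $\varepsilon^{-1/2+\delta}$ linear or three-dimensional conic constraints, although the disc itself is given by one such constraint.

**5. Polyhedral supports and recourse costs.** In the two remaining applications the scenarios are labeled by 0–1 vectors. We convert these labels to words by hashing, using the standard description of a Boolean circuit by linear inequalities (cf. [21]).

PROPOSITION 8. *Fix $q=2^t$. Let $X\subset\{0,1\}^m$, $|X|\ge2$, and $k=\lceil\log_q|X|\rceil$. There is a coding polytope of size $O(m^2)$ whose coordinates include a vector $\chi\in[0,1]^m$, with the following properties. Each $\chi\in\{0,1\}^m$ extends to exactly one point of the polytope. That point spells a word $b(\chi)$. The set $B=b(X)$ has at least $|X|/2$ elements.*

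*Proof.* Under a uniformly random linear map $\mathbb F_2^m\to\mathbb F_2^{kt}$, the expected number of pairs in $X$ with the same image is $\binom{|X|}2q^{-k}<|X|/2$. Some linear map therefore takes at least $|X|/2$ values on $X$. Read its value as a word.

Since $kt\le m+t$, the indicators $u_{ij}$ of this word are computed by $O(m^2)$ AND and NOT gates. Represent NOT by $w=1-w'$, and AND by

$$\max(0,w'+w''-1)\le w\le\min(w',w'').$$

Add the constraints $\sum_ju_{ij}=1$. All variables lie in $[0,1]$, and binary inputs force the correct value at every gate. ∎

For this $B$ we have $q^k\le q|X|$, so (3) implies

$$N+1\ge c|X|^{1-\delta},\tag{17}$$

where $c>0$ depends only on $d,\delta,q$. Below, $q$ is the least value admissible for $(d,\delta)$.

We shall also use the following observation.

(∗) *Let $F\ge0$ be affine on a coding polytope, and suppose all its zeros spell the same word $b$. Then $F\ge\gamma\varphi$ for some $\gamma>0$.*

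Indeed, for small $\gamma$ the inequality $F\ge\gamma\sum_i(1-u_{ib_i})$ holds at every vertex. It then holds on the whole polytope, and the sum is at least $\varphi$.

**5.1. Feasibility.** A polytope of dimension $s$ is *simple* if each vertex lies on exactly $s$ facets.

PROPOSITION 9. *Fix $d\ge1$ and $\delta>0$. Suppose $\operatorname{conv}\Xi$ is a simple polytope with $m$ facets, and $v\ge2$. There is a recourse system of size $O(r+m^2)$ for which every $d$-formulation of $K(\Xi)$ has size at least $cv^{1-\delta}-1$. The implied constant and $c>0$ depend only on $d,\delta$.*

*Proof.* Write $\operatorname{conv}\Xi=\{\xi\mid A\xi\le g,\ A'\xi=g'\}$, with $m$ inequalities and at most $r$ equations. Let $s$ be its dimension, and let $I(\alpha)$ be the set of the $s$ inequalities active at a vertex $\alpha$.

Each vertex $\alpha$ of $D$ is the unique maximizer on $\operatorname{conv}\Xi$ of some $p^\alpha\ge0$. This vector lies in the relative interior of the normal cone at $\alpha$. Hence

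$$p^\alpha=\pi^\alpha A+\sigma^\alpha A',$$

where $\pi^\alpha\ge0$ has support exactly $I(\alpha)$. Scale so that all components of $\pi^\alpha$ and $\sigma^\alpha$ have absolute value at most one. Let $\tau$ be the least positive component among all the $\pi^\alpha$.

Apply Proposition 8 to the incidence vectors of these $v$ sets $I(\alpha)$. Obtain $\Pi_0$ by adding variables $\pi,\sigma$ and the constraints

$$\sum_i\chi_i=s,\qquad \tau\chi_i\le\pi_i\le\chi_i,\qquad \|\sigma\|_\infty\le1,\qquad p:=\pi A+\sigma A'\ge0.$$

Put $f=\pi g+\sigma g'$. For every vertex $\alpha$ of $\operatorname{conv}\Xi$,

$$f-p\alpha=\pi(g-A\alpha)\ge0.$$

Equality forces $\pi$, and hence $\chi$, to vanish outside $I(\alpha)$. Then $\chi$ must be the incidence vector of $I(\alpha)$. By (∗), we have $f-p\alpha\ge\gamma\varphi$, with one $\gamma>0$ serving for all $\alpha$. Thus $f-h(p)\ge\gamma\varphi$.

For a vertex $\alpha$ of $D$, the multipliers $\pi^\alpha,\sigma^\alpha$ give a point of $\Pi_0$ which spells the corresponding word and has $f=h(p)$. Corollary 1 with $\varepsilon=0$, together with (17), gives the bound. ∎

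An important case is that of $s$ recourse *equations* whose right-hand sides $\eta_1,\dots,\eta_s$ are independent and uniform on $[0,1]$. In inequality form $\xi=(\eta,-\eta)$, so the support is a cube and $v=2^s$. A system of size $O(s^2)$ with this right-hand side can require $\Omega(2^{(1-\delta)s})$ constraints. With the right-hand side $\eta$ alone, one copy of the system always suffices.

**5.2. Optimality.** Van Slyke and Wets separate their feasibility step, which needs only $\alpha$, from their optimality step, which uses the whole distribution. The same difference appears in the size of formulations.

Attach to (1) a linear cost in the recourse variables. Let $Q(x,\xi)$ be the least cost, and put $Q(x)=\mathbb E\,Q(x,\xi)$. If there are $S$ outcomes, the epigraph of $Q$ has the usual linear formulation of size $Sn+1$.

PROPOSITION 10. *Fix $d\ge1$ and $\delta>0$. Let $\xi$ have any distribution whose support consists of $S\ge2$ points of $\{0,\dots,2^L-1\}^r$. There is a recourse problem of size $O(r^2L^2)$, feasible and bounded for all $x$ and $\xi$, such that every $d$-formulation of the epigraph of $Q$ has size at least $cS^{1-\delta}-1$. The implied constant and $c>0$ depend only on $d,\delta$.*

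*Proof.* We use reflections of a parabola, as in [3]. For one component, put $s_0=\tau_0=0$ and $c_i=(2^i-1)/2$. For $i=1,\dots,L$ impose

$$s_i=s_{i-1}+2\mu_i,\qquad \tau_i=\tau_{i-1}+4c_i\mu_i,$$

$$0\le\chi_i\le1,\qquad \chi_i\le2\mu_i,\qquad 1-\chi_i\le2(c_i-s_{i-1}-\mu_i).$$

These constraints define a polytope on which $s_L\ge0$ and

$$\tau_L-s_L^2=4\sum_i\mu_i(c_i-s_{i-1}-\mu_i)\ge0.$$

Equality holds exactly when, at each step, either $s_i=s_{i-1}$ and $\chi_i=0$, or $s_i=2^i-1-s_{i-1}$ and $\chi_i=1$. By induction both choices are always feasible, and each integer in $[0,2^L-1]$ arises as $s_L$ from exactly one sequence of choices.

Take one copy of this polytope for each of the $r$ components. Let $s$ be the vector of the values $s_L$, let $f$ be the sum of the values $\tau_L$, and put $p=2s$. For each outcome $\xi$, the affine function

$$|\xi|^2+f-p\xi=|s-\xi|^2+(f-|s|^2)$$

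is nonnegative and has exactly one zero. At that zero $\chi\in\{0,1\}^{rL}$, and different outcomes give different $\chi$. Attach the polytope of Proposition 8 for these $S$ vectors, and call the result $\Pi_0$. By (∗) there is $\gamma>0$ such that

$$|\xi|^2+f-p\xi\ge\gamma\varphi\quad\text{on }\Pi_0,\text{ for all }\xi\in\Xi.\tag{18}$$

Enlarge $\Pi_0$ to $\Pi$ as in § 3.2. The recourse problem is to minimize $\theta$ subject to two copies of (10) with a common $\zeta$. In one copy $x$ is replaced by $x+\theta$, and in the other by $f+\theta$. This problem has the required size and is always feasible and bounded. For $\xi\in\Xi$,

$$Q(x,\xi)=\max\Big\{|\xi|^2,\ \max_{z\in\Pi}\,[p(z)\xi-x(z)]\Big\}.\tag{19}$$

Put $\theta_0=\mathbb E|\xi|^2$, $\lambda=\gamma/(2k)$ and $x_a=f+\lambda g_a$. By (18), (19) and Proposition 5, we have $Q(x_a)=\theta_0$.

For each $b\in B$, choose an outcome $\xi^b$ whose zero spells $b$, and extend that zero to $z_b\in\Pi$ as in Proposition 5. In (19), use the point $z_b$ for the outcome $\xi^b$ and the term $|\xi|^2$ for every other outcome. This gives

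$$Q(x)\ge\theta_0+\Pr(\xi^b)\,[f(z_b)-x(z_b)].$$

Consequently

$$\ell_b(x,\theta)=\frac{\theta-\theta_0}{\Pr(\xi^b)}+x(z_b)-f(z_b)$$

is nonnegative on the epigraph, and $\ell_b(x_a,\theta_0)=\lambda(1-\nu(a,b))^2$. Proposition 4 and (17) give the bound. ∎

For $r$ independent fair 0–1 requirements, the induced constraints therefore never need more than one copy of the recourse system. The expected cost of a problem of size $O(r^2)$ can nevertheless need $\Omega(2^{(1-\delta)r})$ constraints.

All these bounds concern descriptions of a whole set or function, for the worst recourse problem. They do not rule out small formulations for special matrices $W$, nor do they cover semidefinite constraints of unbounded order. They also do not bound the number of cuts needed to solve a problem with one given objective, when constraints are generated only as they are violated, as in [19].

REFERENCES

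[1] A. BEN-TAL, A. GORYASHKO, E. GUSLITZER AND A. NEMIROVSKI, *Adjustable robust solutions of uncertain linear programs*, Math. Program., 99 (2004), pp. 351–376.

[2] A. BEN-TAL AND A. NEMIROVSKI, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] YU. BOGOMOLOV, S. FIORINI, A. MAKSIMENKO AND K. PASHKOVICH, *Small extended formulations for cyclic polytopes*, Discrete Comput. Geom., 53 (2015), pp. 809–816.

[4] G. BRAUN, S. FIORINI, S. POKUTTA AND D. STEURER, *Approximation limits of linear programs (beyond hierarchies)*, Math. Oper. Res., 40 (2015), pp. 756–772.

[5] G. BRAUN AND S. POKUTTA, *Common information and unique disjointness*, Algorithmica, 76 (2016), pp. 597–629.

[6] M. BRAVERMAN AND A. MOITRA, *An information complexity approach to extended formulations*, Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 161–170.

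[7] E. M. BRONSHTEIN AND L. D. IVANOV, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975), pp. 852–853.

[8] C. BUCHHEIM, *On the complexity of two-stage stochastic linear optimization with small second stage*, arXiv:2605.25028, 2026.

[9] M. CONFORTI, M. DI SUMMA AND Y. FAENZA, *Balas formulation for the union of polytopes is optimal*, Math. Program., 180 (2020), pp. 311–326.

[10] H. FAWZI AND P. A. PARRILO, *Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity*, arXiv:1311.2571, 2013.

[11] S. FIORINI, S. MASSAR, S. POKUTTA, H. R. TIWARY AND R. DE WOLF, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), Article 17.

[12] V. KAIBEL AND S. WELTGE, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom., 53 (2015), pp. 397–401.

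[13] M. KWAN, L. SAUERMANN AND Y. ZHAO, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc., 375 (2022), pp. 4209–4250.

[14] M. MINOUX, *On 2-stage robust LP with RHS uncertainty: complexity results and applications*, J. Global Optim., 49 (2011), pp. 521–537.

[15] P. M. PARDALOS AND S. A. VAVASIS, *Quadratic programming with one negative eigenvalue is NP-hard*, Ibid., 1 (1991), pp. 15–22.

[16] M. PĂTRAŞCU, *Unifying the landscape of cell-probe lower bounds*, SIAM J. Comput., 40 (2011), pp. 827–847.

[17] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] M. SINHA, *Lower bounds for approximating the matching polytope*, Proc. 29th ACM–SIAM Symposium on Discrete Algorithms, 2018, pp. 1585–1604.

[19] R. M. VAN SLYKE AND R. WETS, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

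[20] R. WETS, *Programming under uncertainty: The solution set*, Ibid., 14 (1966), pp. 1143–1151.

[21] M. YANNAKAKIS, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
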